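# Sharp limits on the effect of the randomisation parameter on MDI importances

Claude

*Autonomous unpublished manuscript*

> **Overview.** Sutera (2019) characterises the sign of Mean Decrease of Impurity (MDI) importances when $K>1$ of the $p$ variables compete at each node. We determine how far this characterisation can be strengthened. First, we give exact bounds on the number of variables that can be masked. Second, for $K\le p/\ln^2p$, we show that the largest share of the total importance that can move when $K$ is raised to $K'$ is
> $$2\Phi\!\left(\tfrac12\sqrt p\,\ln(K'/K)\right)-1+o(1),$$
> where $\Phi$ is the standard normal distribution function. One extra candidate can thus move almost all the importance when $K\ll\sqrt p$, about 38% of it at the default $K=\sqrt p$, and almost none when $K\gg\sqrt p$.

## 1 Motivation

With totally randomised multiway trees ($K=1$), a variable has positive MDI importance exactly when it is relevant (Louppe et al., 2013). Forests are usually grown with $K>1$. In that case, Sutera (2019, Section 5.5) proves that strongly relevant variables keep a positive importance. He also observes that raising $K$ can only remove weakly relevant variables, and proposes this as a way of approaching the minimal-optimal feature set.

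Two improvements would be useful in practice. A moderate $K$ might already remove most weakly relevant variables, and nearby values of $K$ might be guaranteed to give nearby importances. Section 2 gives the exact limits of the first improvement. Section 3, which contains our main result, does the same for the second. Section 4 turns to standard random forests on finite samples.

**Related works.** Louppe et al. (2013) describe masking and show by example that irrelevant variables dampen it. The degree of a variable and the guarantee for strongly relevant variables come from Sutera et al. (2018). Sutera et al. (2021) show that two Shapley axioms fail when $K>1$. Scornet (2020) identifies MDI in additive models and shows that it depends on the tree when there are interactions.

The closest recent work is Soonaye et al. (2026). They bound MDI for every $K$ in linear models with independent inputs, and note that $K-1$ noise variables let any signal variable win a node. Lemma 1 builds on that observation. Empirical studies of the effect of $K$ include Genuer et al. (2008) and those reviewed by Probst et al. (2018). We know of no earlier sharp bound over all distributions for either question.

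Our examples start from the imbalanced XOR of Sutera (2019, Section 3.2.3). The law of the rank of the best candidate is used by Lu and Mazumder (2018) for boosting. Our upper bounds use Le Cam's log-likelihood expansion (van der Vaart, 1998, Chapter 7) and the argument behind Wald's identity.

### Notational conventions

The $p$ inputs, which form the set $V$, and the output $Y$ take finitely many values, and $I(V;Y)>0$. A variable $X$ is *relevant* if $I(X;Y\mid B)>0$ for some $B\subseteq V\setminus\{X\}$. Its *degree* $\deg(X)$ is the least size of such a $B$. It is *strongly relevant* if $B=V\setminus\{X\}$ works, and *weakly relevant* if it is relevant but not strongly so. There are $r$ relevant variables.

Trees are fully developed and use multiway splits. A node $t$ corresponds to an event $B=b$ of probability $p(t)>0$, and has level $|B|+1$. The *gain* of $X$ at $t$ is $I(X;Y\mid t)$. Among the $m=p-|B|$ unused variables, $\min(K,m)$ candidates are drawn uniformly. The largest gain wins, with ties broken uniformly. Then
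$$Imp^K(X)=\mathbb E\sum_{t\text{ split on }X}p(t)\,I(X;Y\mid t).$$
In every single tree the importances sum to $I(V;Y)$, by telescoping. The share of importance that moves between two values of the parameter is
$$\operatorname{dist}(K,K')=\frac1{2I(V;Y)}\sum_{X\in V}\bigl|Imp^K(X)-Imp^{K'}(X)\bigr|.$$
Its supremum over all distributions with $p$ inputs is denoted $\Delta_p(K,K')$.

## 2 Masked variables

*Setting of this section: $1\le K\le p$, multiway splits, infinite sample and ensemble.*

Let $M_K=\{X:Imp^K(X)=0\}$. This set contains the irrelevant variables. Its relevant members are called *masked*. Variables of zero importance are weak opponents, so having many of them prevents masking.

**Lemma 1.** *If $X\in M_K$ and $I(X;Y\mid B)>0$, then $|M_K\setminus B|\le K-1$.*

*Proof.* Suppose not, and choose $A\subseteq M_K\setminus B$ of size $K$ containing $X$. Choose $b$ of positive probability with $I(X;Y\mid B=b)>0$. Order $B$, and let $t_j$ be the node at which its first $j$ variables take their values in $b$.

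If $t_j$ occurs with positive probability, then all variables of $A$ have zero gain there. Otherwise the candidate set $A$ would give positive importance to a member of $M_K$. For $j<|B|$, the next variable of $B$ therefore wins or ties when drawn with $K-1$ members of $A$. So $t_{j+1}$ also occurs with positive probability.

By induction from the root, $X$ has zero gain at $B=b$, a contradiction. ∎

We say that *composition holds for $Y$* if $Y\perp A\mid B$ whenever $Y\perp X\mid B$ for every $X\in A$. This covers the PC distributions of Sutera (2019, Chapter 7).

**Theorem 2.** *Suppose that a relevant variable $X$ is masked. Then:*

1. *$|M_K|\le K-1+\deg(X)$;*
2. *$p-r\le K-2$;*
3. *$|M_K|\le K-1$ if composition holds for $Y$.*

*Strictly positive binary distributions attain the first bound for all $K\ge2$, all degrees $d\ge0$ and all $p\ge K+d$. They attain the other two for all $p\ge K\ge2$.*

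*Proof.* Apply Lemma 1 with $|B|=\deg(X)$ to get (1). Such a minimal $B$ contains only relevant variables (Sutera, 2019, Section 5.1). Hence $M_K\setminus B$ contains $X$ and all $p-r$ irrelevant variables, which gives (2).

For (3), choose $X'\in M_K$ and $B$ with $I(X';Y\mid B)>0$ and $|B|$ as small as possible. Suppose that $B_0=B\setminus M_K$ differs from $B$. By minimality, each variable of $(B\cap M_K)\cup\{X'\}$ is independent of $Y$ given $B_0$. Composition and weak union give $Y\perp X'\mid B$, which is false. So $B\cap M_K=\emptyset$, and Lemma 1 gives (3).

For sharpness, let $z=K-1+d$ and let $Y$ be uniform on $\{-1,1\}$. Given $Y$, let $U_1,\dots,U_{p-z}$ be independent signs, each equal to $Y$ with probability $2/3$. Let $W\in\{-1,1\}^z$ satisfy
$$P(w\mid u,y)=2^{-z}\bigl(1+\varepsilon u_1q(w)\bigr),$$
where $q$ is the sum of all products of $d+1$ distinct coordinates. Any $d$ coordinates of $W$ are uniform and independent of $(U,Y)$. The product of any $d+1$ is correlated with $Y$. Each $W_i$ thus has degree $d$.

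At $\varepsilon=0$, every unused $U_j$ has positive gain at every node, and every $W_i$ has zero gain. For small $\varepsilon>0$, unused $U_j$ therefore still beat all the $W_i$. Now $W_i$ has positive gain only if $U_1$ is unused and at least $d$ coordinates of $W$ are used. At most $K-1$ coordinates then remain, so some $U_j$ is a candidate and $W_i$ loses. All $z$ coordinates are masked, which attains (1).

Finally, take $d=0$ and $q(w)=w_1$ instead. Then $W_1$ is masked and the other $K-2$ coordinates are pure noise. Given $B$, the unused variables independent of $Y$ are the noise variables, together with $W_1$ if $U_1\in B$. They are jointly independent of $Y$ given $B$, so composition holds. This attains (2) and (3). ∎

The equivalence between relevance and positive importance therefore extends from $K=1$ to every $K\le p-r+1$, and in general no further. Under composition, with $s$ strongly relevant variables and at least one weakly relevant one, isolating the strongly relevant set requires $K\ge p-s+1$. Without composition, $K=2$ can mask all variables but one.

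## 3 Variation of importances with $K$

*Setting of this section: as above, with $K<K'$ and $p\to\infty$.*

**Theorem 3.** *Let $\lambda=\sqrt p\,\ln(K'/K)$. Uniformly over $1\le K<K'\le p$ with $K\le p/\ln^2p$,*
$$\Delta_p(K,K')=2\Phi(\lambda/2)-1+o(1).$$
*For $K\ge2$, this value is reached by the empirical distribution of a binary learning sample of size polynomial in $p$. In this sample, $Y$ is the XOR of two inputs on a fraction $1-o(1)$ of the observations, and the importance moves from one of these inputs to the other.*

For $K=\lfloor\sqrt p\rfloor$ and $K'=K+1$, the limit is $2\Phi(1/2)-1\approx0.383$. For $2\le K=o(\sqrt p)$, a variable can receive almost all the importance with $K$ candidates and almost none with $K+1$. This happens although it carries almost one full bit about $Y$ given all other variables.

To prove uniformity, it suffices to treat sequences along which $\lambda$ converges in $[0,\infty]$.

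### 3.1 Upper bound

At a node, sort the $m$ unused variables by decreasing gain, breaking ties at random. The *rank* $R$ of the winner is the minimum of a uniform subset of $\{1,\dots,m\}$ of size $\min(K,m)$. Its law $Q_{m,K}$ does not depend on the data. Write
$$m_n=p-n+1,\qquad Q_K=\bigotimes_{n=1}^pQ_{m_n,K},\qquad \theta=\frac{K'-K}{\sqrt{KK'}}.$$
We use TV for total variation distance and KL for Kullback–Leibler divergence in nats.

**Lemma 4.**

1. *For $K\le m$, we have $P(R=1)=K/m$, $\mathbb ER=(m+1)/(K+1)$ and $P(R>j)\le e^{-jK/m}$ for integers $j\ge0$. Ranks can be coupled so as to be non-increasing in $K$. If $K\to\infty$ and $K/m\to0$, then $KR/m$ converges to a standard exponential variable, with all moments.*
2. *Let $\kappa_m=\mathrm{KL}(Q_{m,K'}\|Q_{m,K})$. For $m\ge K'$ and $n\le p$,*
$$\kappa_m\le\theta^2\frac{m+1}{m-K'+1},\qquad \sum_{l\le n}\kappa_l\le\theta^2\bigl(n+K'(2+\ln p)\bigr).$$
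3. *If $K\le p/\ln^2p$, then $\mathrm{TV}(Q_K,Q_{K'})\le2\Phi(\lambda/2)-1+o(1)$.*

*Proof.* See the Appendix. ∎

A tree may contain exponentially many independent ranks, but one rank per level is enough to compute importances.

**Proposition 5.** *For all $1\le K<K'\le p$,*
$$\Delta_p(K,K')\le\mathrm{TV}(Q_K,Q_{K'})\le\theta\sqrt{\tfrac12\bigl(p+K'(2+\ln p)\bigr)}.$$

*Proof.* Grow a modified tree in which all nodes of level $n$ use the same rank $R_n$, where $(R_n)\sim Q_K$. A path meets each level once. The probability that a given path occurs and ends with a split on $X$ is therefore unchanged, and so is $Imp^K(X)$.

The modified tree is fully developed, so its importances sum to $I(V;Y)$. Fix $A\subseteq V$. The share that $A$ receives, averaged over tie-breaking, is a function of $(R_n)$ with values in $[0,1]$. This function does not depend on $K$, which gives the first inequality. The second follows from Pinsker's inequality and Lemma 4(2). ∎

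With Lemma 4(3), this proves the upper bound in Theorem 3. It also shows that $\Delta_p(K,K+1)\to0$ whenever $K/\sqrt p\to\infty$, with no upper restriction on $K$.

### 3.2 Steered XOR problems

Of two variables forming a XOR, the one tested second takes the importance. We add rare variables that make the tree record its own ranks. The order of the two XOR variables is then decided by a statistical test of $K$ against $K'$.

The inputs are $X_1,X_2\in\{-1,1\}$ and $Z_i\in\{0,1\}$ for $i\in C$, where $|C|=p-2$. The *spine* of a tree follows the branches $Z_i=0$ from the root until $X_1$ or $X_2$ is tested. Let $\pi_K$ be the probability that this variable is $X_1$. A spine node is described by the set $B\subseteq C$ of indices already used.

**Definition.** A *programme* consists of *scores*, defined for $i\notin B$, and two *switches*:
$$u_i(B)=b_i+a_i|B|+\sum_{j\in B}c_{ij},\qquad \ell_k(B)=f_k+\sum_{i\in B}f_{ki}\quad(k=1,2).$$
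All coefficients are integers, $c_{ij}=c_{ji}$, and the switches never vanish.

**Lemma 6.** *Let $p$ be large, and consider a programme whose coefficients are bounded in absolute value by an integer $\Gamma\ge p$. There is a sample of size $O(\Gamma^{27})$ whose empirical distribution has the following properties.*

1. *At each spine node $B$, the order by decreasing gain is: the $X_k$ with $\ell_k(B)>0$, then the unused $Z_i$ by decreasing score, then the $X_k$ with $\ell_k(B)<0$.*
2. *$Y=X_1X_2$ with probability $1-o(1)$. In bits, and uniformly in $K$ and the programme,*
$$Imp^K(X_2)=\pi_K+o(1),\qquad Imp^K(X_1)=1-\pi_K+o(1).$$

*Proof.* Replace $c_{ij}$ by $c_{ij}+a_i+a_j$, and then all $a_i$ by $0$. This adds $\sum_{j\in B}a_j$ to every score and preserves their order. We can now write
$$u_i(B)=b_i'-\sum_{j\notin B,\ j\ne i}c_{ij},\qquad \ell_k(B)=f_k'-\sum_{i\notin B}f_{ki}.$$
The integers $b_i'$ and $f_k'$, and all values of the scores and switches, are $O(\Gamma^2)$.

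Put $\eta=\Gamma^{-3}$ and $S=\{i:Z_i=1\}$. Let $(X_1,X_2)$ be uniform and independent of $S$, and let $Y\in\{-1,1\}$. The set $S$ has at most two elements, and its law is proportional to the weights below.

| $S$ | weight $w_S$ | $\mathbb E[Y\mid S,x_1,x_2]$ |
|---|---|---|
| $\emptyset$ | $1$ | $(1-\eta)x_1x_2+\eta^4\sum_k(1+\eta f'_k)x_k$ |
| $\{i\}$ | $\eta^4$ | $\eta^2+\eta^5b'_i-\eta\sum_kf_{ki}x_k$ |
| $\{i,j\}$ | $\eta^7$ | $-\eta^2c_{ij}$ |

For large $p$, these means lie in $(-1,1)$. Give the observation $(S,x_1,x_2,y)$ the multiplicity $\eta^{-9}w_S(1+y\,\mathbb E[Y\mid S,x_1,x_2])$. These multiplicities are integers, and their sum is $O(\eta^{-9})$.

A spine node $B$ has weight $W=1+O(\eta^3)$, and the mean of $Y$ there is $\mu=O(\eta^5)$. Its possible splits are as follows.

- The child $Z_i=1$ has weight $w=\eta^4+\eta^7(|C\setminus B|-1)$, the same for all unused $i$. Its mean is $\mu_i=(\eta^6+\eta^9u_i(B))/w=\eta^2(1+O(\eta^2))$.
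- The two children of a split on $X_k$ have equal weights and means $\mu\pm\eta^4(1+\eta\ell_k(B))/W$.

With $w$, $W$ and $\mu$ fixed, the gain of $Z_i$ is a strictly convex function of $\mu_i$, minimal at $\mu$. Since $\mu_i>\mu$, it is strictly increasing in the score.

In nats, the entropy of a sign with mean $x$ has second derivative $-1/(1-x^2)$. All the means above are $O(\eta^2)$. Each gain is therefore half the variance of the child means, up to a factor $1+O(\eta^4)$. For $Z_i$, this variance is $(\mu_i-\mu)^2w/(W-w)$. Hence
$$\operatorname{gain}(Z_i)=\tfrac12\eta^8\bigl(1+O(\eta^2)\bigr),\qquad \operatorname{gain}(X_k)=\tfrac12\eta^8\bigl(1+\eta\ell_k(B)\bigr)^2\bigl(1+O(\eta^2)\bigr).$$
As $\eta\le\eta|\ell_k(B)|=o(1)$, this proves (1).

For (2), the table gives $P(Y\ne X_1X_2)=O(\eta)$. Suppose that the spine ends with a split on $X_1$. In each child $X_1=x$, follow the branches $Z_i=0$ until $X_2$ is tested. The node reached has probability $\frac12-o(1)$. There, $X_2$ is uniform and $Y=xX_2$ with probability $1-o(1)$. So $X_2$ receives $1-o(1)$ bits in this tree, out of a total of at most one. The other case is symmetric. ∎

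It follows that $\operatorname{dist}(K,K')\ge\pi_{K'}-\pi_K-o(1)$. Below, *step $n$* is the split at level $n$ of the spine. It has $|B|=n-1$ and uses the rank $R_n$. We draw all $p$ independent ranks in advance.

### 3.3 Small values of $K$

**Proposition 7.** *If $2\le K<p^{1/10}$ and $K'>K$, some programme with coefficients $O(p)$ gives $\pi_K=o(1)$ and $\pi_{K'}=1-o(1)$.*

*Proof.* Fix $G\subseteq C$ of size $s=\lfloor p^{0.4}\rfloor$, and put $T=\lfloor p^{0.9}\rfloor$. Let $u_i(B)=2T-1-2|B|$ for $i\in G$, and $u_i=0$ otherwise. Thus $G$ leads the other $Z_i$ during the first $T$ steps and trails them afterwards. For an integer $z$ chosen below, set
$$\ell_1(B)=2(|B\cap G|-z)+1,\qquad \ell_2(B)=2(|B|-p+T)+1.$$

*Choice of $z$.* Define $s_0=s$ and $s_n=s_{n-1}-\mathbf 1\{R_n\le s_{n-1}\}$ for $n\le T$. Until $\ell_1$ becomes positive, $s_n$ counts the unused members of $G$ after step $n$.

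Take the parameter $k\in\{K,K+1\}$. For $j\le s$, the Bonferroni inequalities give
$$P(R_n\le j)=kj/m_n+O\bigl((ks/m_n)^2\bigr)=kj/m_n+O(1/p).$$
The product $A_n(k)=\prod_{i\le n}(1-k/m_i)$ is bounded away from zero for $n\le T$. The increments of $s_n/A_n(k)$ thus have conditional mean $O(1/p)$ and conditional variance $O(ks/p)$. Summing them gives
$$\mathbb E\bigl(s_T-sA_T(k)\bigr)^2=O(s)=O(p^{0.4}).$$
On the other hand, for some constant $c>0$,
$$s\bigl(A_T(K)-A_T(K+1)\bigr)\ge sA_T(K)\bigl(1-(1-1/p)^T\bigr)\ge c\,p^{0.3}.$$
Let $z$ be an integer nearest to $s-s(A_T(K)+A_T(K+1))/2$. By Chebyshev's inequality, with probability $1-o(1)$ we have $s-s_T<z$ under $K$, and $s-s_T\ge z$ under $K+1$. Since $s_T$ is non-decreasing in the ranks, the latter also holds under $K'$.

*The end of the spine.* With at least two candidates, the winner is among the last $s+2$ variables with probability at most $((s+2)/m)^2$. These probabilities sum to $O(p^{-0.05})$ over $m\ge p^{0.85}$. So we may assume that, while $m\ge p^{0.85}$, no $X_k$ with a negative switch wins, and no member of $G$ wins after step $T$.

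Under $K$, the switch $\ell_1$ then stays negative while $m\ge p^{0.85}$. The variable $X_2$ is first when $p^{0.85}\le m\le T$. The probability that none of these steps has rank 1 is at most $\prod(1-1/m)=O(p^{-0.05})$. Hence $\pi_K=o(1)$.

Under $K'$, the switch $\ell_1$ is positive from step $T+1$ onwards, and $\ell_2$ is negative while $m>T$. Some step with $T<m\le p-T$ has rank 1, except with probability $O(p^{-0.1})$. Hence $\pi_{K'}=1-o(1)$. ∎

For $K=1$, take independent uniform signs as inputs, and let
$$\mathbb E[Y\mid x]=(1-\varepsilon)\prod_jx_j+\varepsilon p^{-2}\sum_jjx_j.$$
While at least two variables are unused, their gains increase strictly with $j$. For $K'\ge2$, the variable $X_1$ is thus tested last on every branch, and its share tends to $1$ as $\varepsilon\to0$. For $K=1$, its share tends to $1/p$. So $\Delta_p(1,K')\ge1-1/p$.

### 3.4 Large values of $K$

**Proposition 8.** *There are constants $c_J\to1$ with the following property. Fix an integer $J\ge1$. If $p^{1/10}\le K\le p/\ln^2p$ and $K'>K$, then for large $p$ some programme with coefficients at most $5p^6$ in absolute value gives*
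$$\pi_{K'}-\pi_K\ge2\Phi(c_J\lambda/2)-1-o(1).$$

*Proof.* Put $L=\lfloor p/(J+1)\rfloor$, $T=JL$ and $h=\lceil2p\ln p/K\rceil$. Divide the first $T$ steps into $J$ consecutive *epochs* of length $L$, and let $j(n)$ be the epoch of step $n$. By Lemma 4(1), the following event has probability at least $1-2/p$ under both parameters:
$$\text{all ranks are at most }h\text{, and any }h\text{ consecutive steps include a rank }1.\tag{$*$}$$

*Chains.* For $j\le J$ and $g\le h$, let $N_{jg}$ count the steps of epoch $j$ with rank $g$. Let $\mu_{jg}$ be its mean under $K$, and put $\beta=1/(2J)$. Choose disjoint ordered lists in $C$, called *chains*, where chain $(j,g)$ has length
$$n_{jg}=\lceil(1+\beta)\mu_{jg}+\ln^2p\rceil.$$
Their total length is at most $(1+\beta)T+Jh(\ln^2p+1)\le\frac{J+1/2}{J+1}p+o(p)$. They therefore fit in $C$ and leave at least $2h$ indices, called *spares*.

Under $K$, independence gives $\mathbb E(1+\beta)^{N_{jg}}\le e^{\beta\mu_{jg}}\le(1+\beta)^{(1+\beta)\mu_{jg}}$. By Markov's inequality,
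$$P_K(N_{jg}\ge n_{jg}\text{ for some }j,g)\le Jh(1+\beta)^{-\ln^2p}=o(1).\tag{1}$$

*Scores.* For $i$ in chain $(j,g)$, set
$$u_i(B)=4h\sum_{l=1}^{j-1}(2|B|-2lL+1)-g+2h\,\nu_i(B).$$
Here $\nu_i(B)$ counts the neighbours of $i$ in its chain that lie in $B$, plus one if $i$ starts the chain. Spares receive only the first term, with $j=J+1$. These scores have the required form, since being neighbours is symmetric.

Suppose that $B$ meets every chain in a proper initial segment, and call the next element of a chain its *head*. The last two terms of the score total $2h-g$ for a head and $-g$ for any other unused element. The first term is largest for the current epoch, or for the spares after step $T$, by a margin of at least $4h$.

During epoch $j$, the $h$ best scores are thus those of the heads of chains $(j,1),\dots,(j,h)$, in this order. After step $T$, the spares have the best scores.

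*Switches.* Put $\omega_j=J!/(J+1-j)$ and
$$F=\sum_{n\le T}\omega_{j(n)}R_n.$$
Let $F(B)$ be the sum of $\omega_jg$ over the chain elements in $B$, where $(j,g)$ is the element's chain. Let $N(B)$ count the chain elements in $B$, and let $E(B)$ count those that end their chain. For $\Lambda=2p^3$ and an integer $z\in[0,J!\,p^2]$, set
$$\ell_1(B)=2(z-F(B))+1-\Lambda(T-N(B))+\Lambda^2E(B),$$
$$\ell_2(B)=2(F(B)-z)-1-\Lambda(T-N(B))-\Lambda^2E(B).$$
Both values are odd. For large $p$:

- if $E(B)=0$ and $N(B)<T$, both are negative;
- if $E(B)=0$ and $N(B)=T$, their signs are opposite, and $\ell_1>0$ exactly when $F(B)\le z$;
- if $E(B)\ge1$, then $\ell_1>0>\ell_2$.

*The spine.* Assume $(*)$. By induction, until a chain is used up, step $n\le T$ selects the head of chain $(j(n),R_n)$.

If a chain is used up by step $T$, then $X_1$ is first from then on. At least $h$ unused spares precede $X_2$ during the next $h$ steps, and one of these steps has rank 1. So the spine ends with $X_1$.

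Otherwise $F(B)=F$ after step $T$. The first variable is then $X_1$ if $F\le z$ and $X_2$ if not, and the spares come next. Selecting spares does not change the switches, so this first variable wins within $h$ steps.

Together with (1), this gives
$$\pi_{K'}-\pi_K\ge P_{K'}(F\le z)-P_K(F\le z)-o(1).\tag{2}$$

*Choice of $z$.* The probability $P_{K'}(F\le z)$ is non-decreasing in $K'$. In bounding (2), we may thus replace $K'$ by $\min(K',K+\lceil Kp^{-1/4}\rceil)$. This preserves the limit of $\lambda$ in $[0,\infty]$ and ensures that $\delta=\ln(K'/K)\to0$.

Let $\alpha_n=\omega_{j(n)}m_n/K$. Lemma 4(1) gives
$$\mathbb E_KF-\mathbb E_{K'}F=(1+o(1))\,\delta\sum_{n\le T}\alpha_n,\qquad \operatorname{Var}F=(1+o(1))\sum_{n\le T}\alpha_n^2,$$
the latter under both parameters. In epoch $j$,
$$1\le\frac{K\alpha_n}{J!\,L}\le1+\frac1{J+1-j}+o(1).$$
The $\alpha_n$ are thus comparable, and $F$ is asymptotically normal under both parameters by Lyapunov's theorem. Moreover,
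$$\frac{(\sum\alpha_n)^2}{\sum\alpha_n^2}\ge(1-o(1))\,c_J^2\,p,\qquad c_J^2=\frac{J^2}{(J+1)\sum_{k=1}^J(1+1/k)^2}.$$
The last sum is $J+O(\ln J)$, so $c_J\to1$. Take $z$ to be the midpoint of the two means, rounded down. Then (2) gives the claim. ∎

Since $J$ is arbitrary, Lemma 6 and Propositions 7 and 8 give the lower bound in Theorem 3 for $K\ge2$. The samples have size $O(p^{162})$, an exponent we have not tried to reduce. The case $K=1$ was treated in Section 3.3, so Theorem 3 is proved. ∎

## 4 In non-asymptotic conditions

*Setting of this section: any finite sample, binary splits, fully developed trees, infinite ensemble.*

We now allow arbitrary inputs, entropy, Gini or variance impurity, optimised or random cut-points, and bootstrapping. As in standard random forests, the $K$ candidates are drawn among all $p$ variables. If all candidates are constant in the node, a non-constant variable is chosen uniformly. In $\operatorname{dist}(K,K')$, we normalise by the sum of the importances, which does not depend on $K$ and is assumed positive.

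Let $\bar D$ be the mean level of a split in the forest with parameter $K'$, where each split is weighted by its contribution to the importances.

**Theorem 9.** *For all $1\le K<K'\le p$,*
$$\operatorname{dist}(K,K')\le\frac{K'-K}{\sqrt{KK'}}\sqrt{\frac{\bar D\,(p+1)}{2(p-K'+1)}}.$$

*Proof.* Sort constant variables last. As in Proposition 5, use one rank $R_n\sim Q_{p,K}$ per level. Let $\Omega$ collect all other randomness, whose law does not depend on $K$.

Let $W_n(X)$ be the importance given to $X$ at level $n$. It is a function of $\Omega,R_1,\dots,R_n$. The total $\sum_{n,X}W_n(X)$ depends only on the resampled data, and hence only on $\Omega$.

Define a probability law on tuples $(\Omega,\tau,X,R_1,\dots,R_\tau)$ by weighting the law of $(\Omega,R_1,\dots,R_\tau)$ by $W_\tau(X)$ and normalising. The normalising constant does not depend on $K$. The marginal law of $X$ is the vector of normalised importances. The likelihood ratio of $K'$ to $K$ is $\prod_{n\le\tau}Q_{p,K'}(R_n)/Q_{p,K}(R_n)$.

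The importance given at levels $n$ and deeper equals the total minus that given at earlier levels. It is therefore independent of $R_n$. So the divergence between the two laws is
$$\sum_nP_{K'}(\tau\ge n)\,\kappa_p=\bar D\,\kappa_p.$$
Pinsker's inequality and Lemma 4(2) conclude the proof. ∎

For example, if $p=10^4$ and $\bar D=10$, going from $K=100$ to $K=101$ moves less than 2.3% of the importance. The deep branches of our examples are therefore necessary.

For binary inputs, entropy and no bootstrap, Theorem 3 also holds for these forests when $p^{1/10}\le K\le p/\ln^2p$. Indeed, the depth is at most $p$, so the upper-bound proof applies with every $m_n$ replaced by $p$. The proof of Proposition 8 applies with $m_n=p$ and $\omega_j=1$, and gives $c_J^2=J/(J+1)$. Since $2\Phi(\lambda/2)-1\sim\lambda/\sqrt{2\pi}$ as $\lambda\to0$, the constant in Theorem 9 cannot be improved by more than a factor $\sqrt\pi$.

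## 5 Result summary

| Question | Answer | Reference |
|---|---|---|
| When is no relevant variable ever masked? | $K\le p-r+1$ | Thm. 2 |
| How many importances can vanish if $X$ is masked? | $K-1+\deg(X)$, or $K-1$ under composition | Thm. 2 |
| What share can move from $K$ to $K'$? | $2\Phi(\lambda/2)-1+o(1)$, for $K\le p/\ln^2p$ | Thm. 3 |
| When is one extra candidate negligible for every distribution? | Exactly when $K/\sqrt p\to\infty$ | Thm. 3, Prop. 5 |
| What controls the change on a given sample? | The weighted depth $\bar D$ | Thm. 9 |

The exact limit of $\Delta_p$ for $K>p/\ln^2p$ remains open, and Proposition 5 gives only an upper bound there. We also do not know the smallest sample size at which the worst case occurs.

## Appendix: Proof of Lemma 4

**(1)** Scan the sorted variables until a candidate is met. If $\nu$ variables remain unscanned, the next one is a candidate with probability $K/\nu$. Hence
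$$P(R>j)=\prod_{i<j}\Bigl(1-\frac K{m-i}\Bigr)_+.$$
This gives $P(R=1)$, the tail bound and the exponential limit. The tail bound also gives convergence of moments. The $K+1$ gaps around the candidates are exchangeable and contain $m-K$ variables in total, which gives the mean. Nested candidate sets give the coupling.

**(2)** Let $m\ge K'$, and apply the chain rule for KL to the scan. With $a=K'/\nu$ and $b=K/\nu$, the divergence of one trial is at most
$$\frac{(a-b)^2}{b(1-b)}=a\theta^2\frac{\nu}{\nu-K}\le a\theta^2\frac{\nu}{\nu-K'+1}.$$
Under $K'$, the probability of reaching this trial, multiplied by $a$, is $\binom{\nu-1}{K'-1}/\binom m{K'}$. Thus
$$\kappa_m\le\theta^2\sum_{\nu=K'}^m\frac{\binom{\nu}{K'-1}}{\binom m{K'}}\le\theta^2\frac{\binom{m+1}{K'}}{\binom m{K'}}=\theta^2\frac{m+1}{m-K'+1}.$$
These bounds sum to at most $\theta^2(n+K'(1+\ln p))$ over $K'\le m\le n$. For $K<m<K'$, we have $\kappa_m=\ln(m/K)\le(m-K)/K$, and these terms sum to at most $\theta^2K'/2$. For $m\le K$, we have $\kappa_m=0$.

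**(3)** If $\lambda\to\infty$ there is nothing to prove. Assume that $\lambda\to\lambda_0<\infty$, and put $\delta=\ln(K'/K)$. Then $\delta\to0$, $K\to\infty$, $K'\sim K$ and $\theta\sim\delta$. If $\lambda_0=0$, part (2) and Pinsker's inequality suffice.

Otherwise, fix $\varepsilon\in(0,1)$. By the same two bounds, the coordinates with $m\le\varepsilon p$ contribute at most $\lambda_0\sqrt{\varepsilon/2}+o(1)$ to the total variation.

For $m>\varepsilon p$, work under $K$. Since $Q_{m,K}(j)=\binom{m-j}{K-1}/\binom mK$, the likelihood ratio is
$$\mathcal L_m=\frac{K'}K\prod_{i=K}^{K'-1}\Bigl(1-\frac{R-1}{m-i}\Bigr)_+.$$
Put $\xi_m=K(R-1)/m$ and $y=\sum_{i=K}^{K'-1}(R-1)/(m-i)=(1+o(1))\delta\xi_m$. The product lies between $1-y$ and $e^{-y}$. Therefore
$$\mathcal L_m-1=\delta(1-\xi_m)+o(\delta)(1+\xi_m^2),$$
uniformly in $m$ and $R$.

The variables $\mathcal L_m-1$ are independent and exactly centred. By part (1), they have variance $(1+o(1))\delta^2$ and fourth moment $O(\delta^4)$. Put $\sigma^2=(1-\varepsilon)\lambda_0^2$. Their sum converges in law to $\mathcal N(0,\sigma^2)$. In probability, the sum of their squares tends to $\sigma^2$ and the sum of their absolute cubes tends to $0$.

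Taylor's formula now shows that $\sum\ln\mathcal L_m$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The total variation of these coordinates is thus
$$\mathbb E\Bigl(1-\prod_m\mathcal L_m\Bigr)_+\longrightarrow2\Phi(\sigma/2)-1.$$
Add the two contributions and let $\varepsilon\to0$. ∎
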